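# Optimal Regret in Learning to Design Information for a Strategic Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer interacts for $T$ periods with a strategic receiver who has discount factor $\gamma$ and a prior belief unknown to her. Li and Lin (2026) obtain regret $O(\frac{1}{1-\gamma}\log^2T)$ in this model. We give an algorithm with regret $O(\frac{1}{1-\gamma}+\log T)$ against both their static and their dynamic benchmark. The dynamic benchmark may use arbitrary history-dependent promises. We also show that neither term can be improved in the worst case: dynamic regret $\Omega(\min\{T,\frac1{1-\gamma}\})$ is unavoidable in one fixed game, and for every $\gamma$ there is a game in which $\Omega(\log T)$ is unavoidable.

## 1 Introduction

A designer (she) who advises the same receiver (he) many times can pay for today's obedience with tomorrow's information. How much she must pay depends on the receiver's prior belief. If she does not know that belief, she has to infer it from a receiver who understands that his actions are being studied.

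Consider a platform that tells a client each day whether a job is worth running. It can sometimes recommend a job that the client would rather skip, provided that the service as a whole remains worth keeping. Experimenting on the client is delicate, because every experiment changes the value of the promises already made.

What does it cost the designer not to know the belief? Write $H=1/(1-\gamma)$ for the receiver's effective horizon. Li and Lin (2026) introduced this problem, and their main theorems give regret $O(H\log^2T)$.

Our first main result (Theorem 1) is an algorithm with regret
$$O(H+\log T)$$
against both the static and the dynamic benchmark. The constant does not depend on $\gamma$, $T$ or the receiver's prior.

Our second main result is that both terms are necessary for the dynamic benchmark. Theorem 2 gives a fixed game with regret $\Omega(\min\{T,H\})$. Theorem 3 gives, for every $\gamma\in(0,1)$, a game with two states and three actions and regret $\Omega(\log T)$.

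The upper bound has two ingredients. The first is a dynamic robustification whose cost is linear in the protection it provides. It lets the designer insert tests into a near-optimal strategy at constant cost per test, so she keeps earning during the delays that deter manipulation. The second is a warm start. The designer elicits the belief through bets on state frequencies. She adopts finer estimates only at moments when she owes the receiver nothing, so that switching is free.

The $\Omega(\log T)$ bound comes from the cost of punishment. When the prior is almost at a point of indifference between two actions, the only way to leave the receiver almost no surplus is to stay almost silent for a long time. Each informative action then costs the designer in proportion to the information it carries.

### 1.1 Related Work

The closest work is Li and Lin (2026), which builds on Bayesian persuasion (Kamenica and Gentzkow, 2011). We use their model and their delayed binary search over pairs of states. Our robustification refines theirs, which in turn builds on Zu, Iyer and Xu (2021). Their dynamic analysis restricts attention to history-independent strategies. This restriction can lose $\Omega(T)$ (Remark 1), so we do not rely on it, and we prove the $\Omega(H)$ lower bound anew.

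Our work also relates to learning from short-lived receivers. Li and Lin (2025) obtain regret $O(\log T)$, and $O(\log\log T)$ with two actions. They also state a logarithmic lower bound. In that model the receivers are myopic, the unknown prior is the true distribution, and the benchmark is static, so the bound does not imply Theorem 3.

A further line of work studies discounting agents against static benchmarks. For posted prices, Amin, Rostamizadeh and Syed (2013) prove an $\Omega(H)$ bound by an information-rent argument, which is also the starting idea of Theorem 2. Haghtalab et al. (2022) develop the method of delayed feedback and obtain $O(\log T+H\log H)$. Zuo (2026) obtains $O(H)$ with menus, using geometrically finer estimates after growing delays. Our warm start follows a similar schedule. These benchmarks involve no promises that must be kept during learning.

Finally, we borrow from dynamic contracting. Promised utility goes back to Spear and Srivastava (1987), and Bernasconi et al. (2023) use it to persuade far-sighted receivers. The multiplier process in Lemma 2 adapts the Lagrangian approach to limited commitment (Thomas and Worrall, 1988; Marcet and Marimon, 2019). The bets in Lemma 5 are an approximately proper scoring rule (see Gneiting and Raftery, 2007).

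## 2 Models and Preliminaries

### 2.1 Models

**Single-period game.** There are finite sets of states $\Omega$, actions $A$ and signals $S$. The designer's and the receiver's payoffs are $u,v:A\times\Omega\to[0,1]$. States have true distribution $\mu_D$, while the receiver believes that they have distribution $\mu$. The designer announces a scheme $\Omega\to\Delta(S)$, and the receiver sees the signal and acts. Li and Lin leave the size of $S$ unspecified. We take any $S$ with $|S|\ge|\Omega|(|A|+2)$. Public coin flips are made part of the signal.

**$T$-period learning process.** States are independent across periods. The designer knows everything except $\mu$. She commits to an algorithm that maps past schemes, signals and actions to the next scheme. The receiver maximizes $\mathbb E_\mu\sum_{t\le T}\gamma^{t-1}v(a_t,\omega_t)$, and the designer earns $\mathbb E_D\sum_{t\le T}u(a_t,\omega_t)$. The subscript gives the distribution of the states. Thus the receiver uses his own prior both to interpret signals and to forecast them.

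**Benchmarks and regrets.** The *dynamic benchmark* $\mathcal U^{**}_T(\mu)$ is the supremum of the designer's payoff over all $T$-period strategies when $\mu$ is known, with ties broken in her favor. The *static benchmark* is $T$ times the single-period optimum. It is no larger, since she may repeat one scheme. Regret is the benchmark minus the algorithm's payoff. Our upper bound holds for every best response, and our lower bounds hold even for the designer's favorite one.

### 2.2 Regularity Assumptions

We make the four assumptions of Li and Lin (2026).

1. The priors $\mu$ and $\mu_D$ lie in $\mathcal P=\{\nu\in\Delta(\Omega):\min_\omega\nu(\omega)\ge p_0\}$ for a known $p_0>0$.
2. No action is weakly dominated. Hence for each action $a$ there is a belief $\beta^a$ at which $a$ beats every other action by at least $D>0$.
3. Each state $\omega$ has a unique optimal action $a^*_\omega$, which beats every other action by at least $G>0$.
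4. The actions $a^*_\omega$ are not all equal.

We may take $D\le G/2$. We call $(\Omega,A,u,v,\mu_D,p_0)$ the *game*. Constants, including those in $O(\cdot)$, depend only on the game unless stated otherwise.

Define the receiver's *loss* $\ell(a,\omega)=v(a^*_\omega,\omega)-v(a,\omega)$, and extend it linearly to beliefs. He minimizes expected discounted loss. His loss without information is $\ell_0(\mu)=\min_a\ell(a,\mu)\ge p_0G$.

## 3 Characterization of the Dynamic Benchmark

**Definition 1 (Plan).** An $n$-period *plan* is a finite tree of depth $n$. Each internal node $h$ has signals $s$ with nonzero likelihood vectors $x_s\in\mathbb R_+^\Omega$ that sum to the all-ones vector. Signal $s$ *demands* an action $a_s$ and leads to the child $hs$.

Given a prior $\nu$, let $\beta_s$ be the posterior after $s$. Set $L_h=H\ell_0(\nu)$ at leaves, and
$$L_h=\sum_s(\nu\cdot x_s)\big[\ell(a_s,\beta_s)+\gamma L_{hs}\big]$$
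elsewhere. The *surplus* $W_h=H\ell_0(\nu)-L_h$ is the receiver's discounted gain over having no information. The plan is *feasible for $\nu$* if
$$\ell(a_s,\beta_s)-\ell(b,\beta_s)\le\gamma W_{hs}\qquad\text{for all }h,\ s\text{ and }b\in A.\tag{1}$$

Averaging (1) over $s$, with $b$ optimal at $\nu$, gives $W_h\ge0$. Hence $0\le L_h\le H$.

**Lemma 1.** *Let $\nu\in\mathcal P$.*

*(a) Every strategy and pure best response generate a feasible plan. The benchmark $\mathcal U_n^{**}(\nu)$ is the supremum of the designer's payoff over feasible $n$-period plans, and $|\Omega|+2$ signals per node suffice.*

*(b) The sequence $\mathcal U_n^{**}(\nu)$ is superadditive. Hence $U_\infty(\nu):=\lim_n\mathcal U_n^{**}(\nu)/n=\sup_n\mathcal U_n^{**}(\nu)/n$.*

*(c) For every $n$ there is a feasible plan of length at least $n$ whose first $k$ periods pay the designer at least $kU_\infty(\nu)-2$, for all $k\le n$.*

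*Proof.* See Appendix B.1. ∎

**Remark 1.** Proposition 1 of Li and Lin (2026) asserts that the dynamic benchmark is attained by schemes that depend only on the date as long as the receiver obeys. This fails in general, because the designer can promise rewards on histories that the receiver considers likelier than they are. Appendix D.1 exhibits a gap of $\Omega(T)$. Theorem 1 holds against the unrestricted benchmark, and hence also against the history-independent one.

The next lemma drops the requirement of obedience and keeps only nonnegative surplus. The value $U_\infty(\nu)$ can then be earned in short, self-contained episodes. Define
$$\Lambda_t=\max\Big\{1,\ \gamma\frac{\nu(\omega_t)}{\mu_D(\omega_t)}\Lambda_{t-1}\Big\},\qquad\tau=\inf\{t\ge1:\Lambda_t=1\}.$$
An *episode* runs from $\Lambda_0=1$ to time $\tau$. A *rule* draws the action $a_t$ as a random function of $(\Lambda_{t-1},\omega_t)$.

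**Lemma 2 (Episodes).** *For every $\nu\in\mathcal P$ there is a rule such that:*

*(i) from every $\Lambda_0\ge1$, $\ \mathbb E_\nu\sum_{t\le\tau}\gamma^{t-1}[\ell_0(\nu)-\ell(a_t,\omega_t)]\ge0$;*

*(ii) from $\Lambda_0=1$ and for every $n$, $\ \mathbb E_D\sum_{t\le\min\{\tau,n\}}[u(a_t,\omega_t)-U_\infty(\nu)]\ge0$.*

*Proof.* See Appendix B.2. ∎

## 4 Learning to Achieve Optimal Regret Against the Dynamic Benchmark

The algorithm consists of stages of deterministic lengths. Some of its signals carry a demand. If the receiver ever disobeys a demand, he gets no information until period $T$. The *cost* of an $n$-period stage is $nU_\infty(\mu)$ minus the designer's expected payoff in that stage. By Lemma 1(b), regret is at most the total cost.

### 4.1 Dynamic Robustification at Linear Cost

Fix an estimate $\nu\in\mathcal P$, an error bound $\varepsilon$, a length $n$ and a test rate $q\in[0,1]$. Take the plan of Lemma 1(c) for $\nu$. For a large constant $C_1$, put
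$$\eta_t=\min\{1,\ C_1(q+\varepsilon\sqrt H+\gamma^{n-t})\},\qquad\delta_t=\frac{p_0^2G^2}{32H^2}\,\eta_t.$$

Call a signal $s$ *risky* if $\ell(a_s,\beta_s)\ge G^2/4$. For risky $s$, let $y_s$ be the multiple of the vector $(\beta^{a_s}(\omega)/\nu(\omega))_\omega$ that satisfies $\mu_D\cdot y_s=\mu_D\cdot x_s$. For other signals let $y_s=x_s$. In period $t$, write $x'_s=(1-\delta_t)x_s+\delta_ty_s$.

The *robust block* lasts $n$ periods and starts at the root. In its $t$-th period, at node $h$ and in state $\omega$, it does the following.

- With probability $q$ it announces a *test*, uses an arbitrary two-signal scheme, demands nothing, and stays at $h$.
- With probability $(1-q)(1-\eta_t)x'_s(\omega)$ it sends $s$, demands $a_s$, and moves to $hs$.
- With the remaining probability it reveals $\omega$, demands nothing, and stays at $h$.

This is well defined, because $\sum_sx'_s(\omega)\le1+\delta_t/p_0\le1+\eta_t$.

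**Lemma 3 (Dynamic robustification).** *Suppose $\|\mu-\nu\|_1\le\varepsilon$. Whatever the tests are and whatever follows the block, every best response obeys all demands in the block. The designer earns at least $nU_\infty(\nu)-O(H+nq+n\varepsilon\sqrt H)$.*

Two features make the loss linear. The change from $x_s$ to $x'_s$ preserves the true probability of each signal, so the designer's path through the plan keeps its distribution. Also, only signals that already impose a constant loss on the receiver are changed, so occasional full revelation compensates him. The proof is in Appendix C.1.

**Corollary 1.** *For $\mu,\nu\in\mathcal P$, we have $|U_\infty(\mu)-U_\infty(\nu)|=O(\sqrt H\|\mu-\nu\|_1)$ and $\mathcal U_n^{**}(\mu)\ge nU_\infty(\mu)-O(H)$.*

*Proof.* Apply Lemma 3 with $q=0$. For the first claim, let $n\to\infty$ and use symmetry. For the second, take $\nu=\mu$. ∎

### 4.2 Efficient Learning of the Belief During Persuasion

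We run the binary search of Li and Lin in the test periods of a robust block. The test rate is about one per delay, so each step of the search adds only a constant to the term $nq$.

**Lemma 4 (Search).** *Suppose $\|\mu-\nu\|_1\le\varepsilon$ and $0<\varepsilon'\le1/(2H)$. There is a stage $\mathrm{Search}(\nu,\varepsilon,\varepsilon')$ of length $O(H\log^2(1/\varepsilon'))$ and cost*
$$O\big(H+\log(1/\varepsilon')+\varepsilon H^{3/2}\log^2(1/\varepsilon')\big)$$
*in which all demands are obeyed. With $\mu_D$-probability at most $\varepsilon'$ it reports failure. Otherwise it returns $\nu'\in\mathcal P$ with $\|\nu'-\mu\|_1\le\varepsilon'$.*

*Proof.* See Appendix C.2. ∎

### 4.3 Warm Start for a Patient Receiver

For large $H$, Lemma 4 needs an initial error well below $H^{-1/2}$. We obtain it at cost $O(H)$. Let
$$K=\lfloor\tfrac18\log_2H\rfloor,\qquad j=\lceil\log_2H\rceil,\qquad\bar H=\lceil H\rceil,\qquad n_0=\lceil C_2H\rceil,$$
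where $C_2\ge1$ is a constant.

**Elicitation stage.** This stage makes no demands.

1. For $K|\Omega|j$ periods, give no information and read one bit from each action. The bits form reports $z_k(\omega)\in[0,1)$, each a multiple of $2^{-j}$, for $k=1,\dots,K$ and $\omega\in\Omega$. Let $\nu_k$ be a point of $\mathcal P$ closest to $z_k$ in $\ell_1$.
2. Reveal the state for $\bar H$ periods, and let $X_\omega$ count the occurrences of $\omega$.
3. With probability
$$\frac1{|\Omega|}\sum_{k,\omega}2^{-k}\exp\Big(-\frac{(X_\omega-\bar Hz_k(\omega))^2}{2\bar H}\Big),$$
award a *prize* of $\bar H$ periods of full revelation. Otherwise give no information for $\bar H$ periods.
4. Give no information for $n_0$ more periods.

**Lemma 5 (Elicitation).** *For every $c_0>0$ there are $C_2$ and $H_0$ with the following property. Suppose that $H\ge H_0$, that the stage ends by period $T$, and that, apart from the prize, $z_k$ is used only after period $kn_0$. Then every best response satisfies*
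$$\|\nu_k-\mu\|_1\le c_02^{-k}/\sqrt H\qquad(k=1,\dots,K).\tag{2}$$

*Proof.* See Appendix C.3. ∎

**Ramp stage.** This stage lasts $n=Kn_0$ periods and always reveals the state. Its phase $k$ starts from $\Lambda=1$ and demands actions according to the rule of Lemma 2 for $\nu_k$. Phase $k<K$ ends at the first time when it has lasted at least $n_0$ periods and $\Lambda=1$. Phase $K$ continues until the stage ends.

In period $t$ of the stage, the demand is waived with probability $2^{-k}$. Independently, it is also waived with probability $\zeta_t=\min\{1,2\gamma^{n-t}\}$.

**Lemma 6 (Ramp).** *If (2) holds with a small enough constant $c_0$, and $H$ is large enough, then all demands of the ramp stage are obeyed and its cost is $O(n_0)$. The same holds for any length $n\le Kn_0$.*

*Proof.* See Appendix C.4. ∎

### 4.4 Full Learning Algorithm with $O(H+\log T)$ Regret

Choose $c_0$ by Lemma 6, then $C_2$ by Lemma 5, and then $H_0$ large enough for both. Let $N=H+\ln T$.

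**Algorithm 1.**

1. If $H\ge H_0$, run the elicitation and ramp stages, and set $(\nu,\varepsilon)=(\nu_K,\,c_02^{-K}/\sqrt H)$. Otherwise set $(\nu,\varepsilon)=(\mu_D,2)$.
2. Run $\mathrm{Search}(\nu,\varepsilon,N^{-4})$.
3. Run $\mathrm{Search}(\nu,\varepsilon,T^{-2})$.
4. Run a robust block with $q=0$ until period $T$.

After each search, $(\nu,\varepsilon)$ becomes $(\nu',\varepsilon')$ on success and $(\mu_D,2)$ on failure. A stage that would pass period $T$ is run with $n$ equal to the number of remaining periods.

**Theorem 1.** *Under Assumptions 1–4 there is a constant $C$, depending only on the game, with the following property. For all $\gamma\in(0,1)$, $T\ge1$ and $\mu\in\mathcal P$, and for every best response, the static and dynamic regrets of Algorithm 1 are at most*
$$C\Big(\frac1{1-\gamma}+\log T\Big).$$

*Proof.* The elicitation stage has length $O(H)$, and regret is at most $T$. So we may assume that $T\ge\max\{3,H\}$ and that this stage, if it is run, ends by period $T$.

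Phase $k$ of the ramp starts after period $kn_0$, and step 2 starts after period $Kn_0$. Hence Lemmas 5 and 6 apply. Step 1 costs $O(H)$ and ends with $\varepsilon=O(H^{-5/8})$, which also holds trivially when $H<H_0$. Every later stage starts with $\|\mu-\nu\|_1\le\varepsilon$, so no demand is ever disobeyed.

By Lemma 4, step 2 costs $O(H+\log N+H^{7/8}\log^2N)=O(N)$.

If step 2 succeeds, step 3 costs $O(H+\log T+N^{-4}H^{3/2}\log^2T)=O(N)$. Step 3 has length $O(N^3)$, so a failure of step 2 adds $O(1)$ in expectation.

If step 3 succeeds, step 4 costs $O(H+\sqrt H/T)$ by Lemma 3 and Corollary 1. A failure of step 3 adds at most $T\cdot T^{-2}$. The total cost is $O(N)$. ∎

## 5 Necessity of Both Terms: Lower Bounds on Regret

**Theorem 2.** *There are a game satisfying Assumptions 1–4 and constants $c,n^*>0$ such that, whenever $\min\{T,H\}\ge n^*$, every algorithm has dynamic regret at least $c\min\{T,H\}$ for some $\mu\in\mathcal P$.*

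Li and Lin (2026, Theorem 4) state a bound of this order, but their argument does not account for the promises in Remark 1. We use two priors at distance of order $\min\{T,H\}^{-1/2}$ from the truth. Doing well against the first forces the designer to leave a large rent to the second. The proof is in Appendix D.1.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are a game with two states and three actions satisfying Assumptions 1–4, and a constant $c_\gamma>0$, such that for all large $T$ every algorithm has dynamic regret at least $c_\gamma\log T$ for some $\mu\in\mathcal P$.*

In this game, only one kind of signal is both cheap and able to separate nearby priors. It is a demand that the receiver barely prefers to disobeying and being punished. Suppose obedience costs the designer $\delta$ in regret. A receiver who disobeys must then be left with surplus about $\delta$, which takes about $\log(1/\delta)$ unprofitable periods. These costs satisfy a Kraft inequality, so regret is at least a constant times the information acquired. The proof is in Appendix D.2.

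## 6 Discussion

The costs of the receiver's patience and of the horizon add rather than multiply, and neither can be reduced in the worst case. The two lower bounds use different games. The game in Theorem 3 depends on $\gamma$, and its hard priors depend on $T$. Particular games, or bounds whose constants depend on the prior, may therefore admit faster rates. The lower bounds concern only the dynamic benchmark. Finally, Algorithm 1 uses near-optimal history-dependent plans, and we make no claim that it is computationally efficient.

## A Useful Lemmas

**Lemma 7.** *Let $\mu,\nu\in\mathcal P$ with $\|\mu-\nu\|_1\le\varepsilon$.*

*(a) The posteriors of $\mu$ and $\nu$ after any signal are within $2\varepsilon/p_0$ in $\ell_1$.*

*(b) If $Y_t\in[-1,1]$ depends on the first $t$ states and on independent coins, then*
$$\sum_{t\ge1}\gamma^{t-1}|\mathbb E_\mu Y_t-\mathbb E_\nu Y_t|\le\sqrt{2/p_0}\;\varepsilon H^{3/2}.$$

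*Proof.* (a) We have $\sum_\omega|\mu(\omega)-\nu(\omega)|x_s(\omega)\le(\varepsilon/p_0)\,\nu\cdot x_s$, and normalizing at most doubles this relative error.

(b) We have $\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)\le\varepsilon^2/p_0$. By Pinsker's inequality, the $t$-th difference is at most $\varepsilon\sqrt{2t/p_0}$. By Jensen's inequality, $\sum_t\gamma^{t-1}\sqrt t\le H^{3/2}$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 1

(a) All priors have full support, so the same histories have positive probability under each of them. A pure best response satisfies (1), because the receiver could play $b$ and ignore all later signals. Mixed best responses are mixtures of pure ones. Conversely, if disobedience ends all information, then obeying a feasible plan is a best response.

To bound the number of signals, work upward from the leaves. Associate with each signal the vector in $\mathbb R^{|\Omega|+2}$ formed by $x_s$ and the signal's contributions to $L_h$ and to the designer's continuation payoff. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $|\Omega|+2$ of them. Rescaling $x_s$ does not affect (1).

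(b) Attaching a feasible plan to every leaf of another only increases surpluses, so the result is feasible. Fekete's lemma gives the limit.

(c) The sequence $\mathcal U_M^{**}-M(U_\infty-1/n)$ tends to infinity. Choose $M\ge n$ at which it is at least all its earlier values, and take an $M$-period plan within $1$ of optimal. Its subtrees are feasible, so its first $k$ periods pay at least $\mathcal U_M^{**}-1-\mathcal U_{M-k}^{**}\ge kU_\infty-2$. ∎

### B.2 Proof of Lemma 2

Each map $\Omega\to\Delta(A)$ yields a pair $(\bar u,\bar r)=(\mathbb E_Du,\ \ell_0(\nu)-\mathbb E_\nu\ell)$, and these pairs form a polygon. For $y\ge0$, let $\psi(y)$ be the maximum of $\bar u+y\bar r$ over the polygon. Then $\psi$ is convex, and $\psi(y)\ge y\ell_0(\nu)$. Its one-sided derivatives $\psi'_\pm(y)$ are the extreme values of $\bar r$ among the maximizers.

From $\Lambda_0=1$, a change of measure gives, for bounded $F$,
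$$\mathbb E_D\sum_{t\le\tau}\Lambda_{t-1}F(\Lambda_{t-1})=\mathbb E_\nu\sum_{t\le\tau}\gamma^{t-1}F(\Lambda_{t-1}).\tag{3}$$
From any $\Lambda_0$, Markov's inequality gives
$$\Pr\nolimits_D(\tau>i)\le\gamma^i\Lambda_0.\tag{4}$$
So $\Psi(\lambda)=\mathbb E_D\sum_{t\le\tau}\psi(\lambda\Lambda_{t-1})$, computed from $\Lambda_0=1$, is finite and convex and tends to infinity. Let $\lambda\ge0$ minimize it.

**An upper bound on $U_\infty$.** Take a feasible $n$-period plan. Let $W_t$ be the surplus and $(\bar u_t,\bar r_t)$ the pair at the node of period $t$. Since $W_{t+1}\ge0$, conditionally on the past,
$$\Lambda_{t-1}W_t=\Lambda_{t-1}\bar r_t+\mathbb E_D\Big[\gamma\tfrac{\nu(\omega_t)}{\mu_D(\omega_t)}\Lambda_{t-1}W_{t+1}\Big]\le\Lambda_{t-1}\bar r_t+\mathbb E_D[\Lambda_tW_{t+1}].$$
Summing and using $W_{n+1}=0$ gives $\mathbb E_D\sum_t\Lambda_{t-1}\bar r_t\ge W_1\ge0$. Hence the plan pays at most $\mathbb E_D\sum_{t\le n}\psi(\lambda\Lambda_{t-1})$. By the renewal-reward theorem, $U_\infty(\nu)\le U':=\Psi(\lambda)/\mathbb E_D\tau$.

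**The rule.** If $\lambda=0$, then $\psi'_+(0)\ge0$. Always use the maximizer at $y=0$ with $\bar r=\psi'_+(0)$. Both claims follow.

If $\lambda>0$, choose $\theta\in[0,1]$ with $\theta\Psi'_+(\lambda)+(1-\theta)\Psi'_-(\lambda)=0$. At $\Lambda$, use the maximizer for $y=\lambda\Lambda$ with $\bar r(\Lambda)=\theta\psi'_+(y)+(1-\theta)\psi'_-(y)$. Differentiating under the expectation shows that both sides of (3) vanish for $F=\bar r$. Therefore $\mathbb E_D\sum_{t\le\tau}(\bar u-U')=0$. Comparing maximizers at two values of $y$ shows that $\bar r(\Lambda)$ is nondecreasing and $\bar u(\Lambda)$ is nonincreasing. Also, two copies of $\Lambda_t$ driven by the same states stay ordered.

For (i), let $V(\Lambda_0)=\mathbb E_\nu\sum_{t\ge1}\gamma^{t-1}\bar r(\Lambda_{t-1})$, which is nondecreasing. We have $V(1)=\mathbb E_\nu[\gamma^\tau]V(1)$, so $V(1)=0$. The sum in (i) thus equals $V(\Lambda_0)\ge0$.

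For (ii), couple a chain started at $\Lambda_0>1$ with one started at $1$. When the upper chain reaches $1$, the lower one has completed a whole number of episodes. By (4) and Wald's identity, the lower chain's sum of $\bar u-U'$ up to that time has mean zero. The upper chain's sum is no larger. Hence the part of an episode after period $n$ contributes at most zero in expectation, and the part up to period $n$ contributes at least zero. Since $U'\ge U_\infty(\nu)$, this proves (ii). ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 3

**Step 1: the loss from obeying.** Let $\tilde L_t(h)$ be the discounted loss under $\nu$ from period $t$ at node $h$ until the block ends. Here the receiver obeys demands, acts optimally at revealed states, and is charged loss $1$ in tests.

Let $f_t(L)=L-\eta_tL^2/(8H)$. For $L\in[0,H]$ it lies in $[L/2,L]$ and is nonincreasing in $t$. Starting from $\tilde L_{n+1}=0$, we show by backward induction that
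$$\tilde L_t(h)\le f_t(L_h)+qH.\tag{5}$$
Drop the index $t$ and write $L=L_h$. The induction hypothesis gives $\tilde L_t(h)\le qH+\gamma f(L)+(1-q)(1-\eta)Z$, where
$$Z=\sum_{s,\omega}\nu(\omega)x'_s(\omega)\big[\ell(a_s,\omega)+\gamma f(L_{hs})-\gamma f(L)\big].$$
Let $Z_0$ be the same sum with $x_s$ in place of $x'_s$. Let $\bar\ell\le\min\{1,L\}$ be the plan's expected one-period loss at $h$. By Jensen's inequality, $\gamma\,\mathbb E_\nu L_{hs}^2\ge(L-\bar\ell)^2\ge L^2-2L$. Hence
$$Z_0\le\frac{f(L)}H+\frac{\eta L}{4H}.$$

The bracket in $Z$ has absolute value at most $H$. Since $\mu_D\cdot y_s=\mu_D\cdot x_s$, the ratio $(\nu\cdot y_s)/(\nu\cdot x_s)$ lies in $[p_0^2,p_0^{-2}]$. Risky signals have total $\nu$-probability at most $4L/G^2$. Therefore
$$|Z-Z_0|\le\delta H\cdot2p_0^{-2}\cdot\frac{4L}{G^2}=\frac{\eta L}{4H}.$$
So $Z\le(1+\eta)f(L)/H$, which gives (5).

**Step 2: slack under $\nu$.** Let $g(\beta)=\max_{b\ne a_s}[\ell(a_s,\beta)-\ell(b,\beta)]$, a convex function. If $s$ is not risky, then $\beta_s$ puts mass less than $G/4$ on states where $a_s$ is suboptimal. In that case $g(\beta_s)\le G^2/4-3G/4\le-D$. So for every $s$, the posterior induced by $y_s$ has $g\le-D$.

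The posterior $\beta'_s$ induced by $x'_s$ mixes that posterior, with weight at least $\delta_tp_0^2$, and $\beta_s$. By (1) and $W_{hs}\ge0$,
$$\gamma W_{hs}-g(\beta'_s)\ge\delta_tp_0^2D.$$
We claim that, for a constant $c_1>0$ independent of $C_1$,
$$\Sigma:=\gamma W_{hs}-g(\beta'_s)+\frac{\gamma\eta_tL_{hs}^2}{8H}\ge c_1\eta_tH.\tag{6}$$
If $H<8/(p_0G)$, this follows from the previous display. Otherwise $\gamma\ge7/8$ and $H\ell_0\ge8$, where $\ell_0=\ell_0(\nu)$. If $L_{hs}\ge H\ell_0/2$, the last term of $\Sigma$ suffices. If not, then $\Sigma\ge\gamma H\ell_0/2-1\ge H\ell_0/4$.

**Step 3: obedience under $\mu$.** A demand occurs only if $\eta_t<1$. Compare disobedience with obeying until the block ends and ignoring signals afterwards. After the block, both give loss $\ell_0(\mu)$ per period. In the rest of the block, disobedience gives discounted loss at least $\gamma H\ell_0(\mu)(1-\gamma^{n-t})$. By (5) and Lemma 7, the advantage of obeying is at least
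$$\Sigma-qH-\gamma^{n-t}H-O(\varepsilon H^{3/2}).$$
By (6), this is strictly positive when $C_1$ is large enough.

**Step 4: the designer's payoff.** Under $\mu_D$, the block advances in period $t$ with probability $(1-q)(1-\eta_t)$, whatever the node. Given that it advances, signal $s$ has probability $\mu_D\cdot x_s$. So the number $k$ of advances is independent of the path, and the path has the same law as in the plan.

As $x'_s\ge(1-\delta_t)x_s$, Lemma 1(c) bounds the payoff below by $U_\infty(\nu)\,\mathbb E k-2-\sum_t\delta_t$. Finally, $\mathbb Ek\ge n-nq-\sum_t\eta_t$ and $\sum_t\delta_t\le\sum_t\eta_t\le C_1(nq+n\varepsilon\sqrt H+H)$. ∎

### C.2 Proof of Lemma 4

Join two states when their optimal actions differ. By Assumption 4 this graph is connected, and we fix a spanning tree.

For an edge $(\omega,\omega')$ and $\theta\in[0,1]$, a test sends a *query* signal with probability $1-\theta$ in state $\omega$ and $\theta$ in state $\omega'$. In all other cases it sends a second signal. The query has $\mu_D$-probability at least $p_0$. Let $p(\theta)$ be the receiver's posterior probability of $\omega'$ after the query. Then $p'(\theta)\ge p_0$.

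Let $\phi(p)$ be the advantage of $a^*_\omega$ over the best other action at this posterior. It is concave, with $\phi(0)\ge G$ and $\phi(1)\le-G$. So it has a unique zero $p^*\in(0,1)$, which the designer knows, and $|\phi(p)|\ge G|p-p^*|$. The threshold $\theta^*$ with $p(\theta^*)=p^*$ satisfies
$$\frac{\theta^*}{1-\theta^*}=\frac{\mu(\omega)}{\mu(\omega')}\cdot\frac{p^*}{1-p^*}.$$
Hence, on $\mathcal P$, the prior is a Lipschitz function of the thresholds on the tree.

For a large constant $C_3$, let $m=\lceil C_3H\ln(1/\varepsilon')\rceil$ and $R=\lceil C_3\ln(1/\varepsilon')\rceil$. Run a robust block with $n=2mR$ and $q=1/m$, divided into $R$ rounds of $2m$ periods. Each round uses one fixed test. Its *answer* is the action at the first query in its first half, if there is one. At the end of the round, the answer determines one bisection step for $\theta^*$. Edges are treated in turn, with $O(\log(1/\varepsilon'))$ steps each.

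An answer has no effect on the next $m$ periods, so it is within $\gamma^mH$ of myopically optimal. It therefore indicates the correct side of $\theta^*$ unless $|\theta-\theta^*|\le\gamma^mH/(Gp_0)$. The bisection interval always stays within this distance of $\theta^*$. When all bisections are complete, return a prior in $\mathcal P$ whose thresholds are closest to the results. Its error is at most $\varepsilon'$.

Given the past, each round yields an answer with probability at least $1-(1-p_0/m)^m\ge p_0/2$. By a Chernoff bound, the bisections remain incomplete with probability at most $\varepsilon'$, in which case we report failure. By Lemma 3 and Corollary 1, the cost is $O(H+R+mR\varepsilon\sqrt H)$. ∎

### C.3 Proof of Lemma 5

For large $H$ we have $K|\Omega|j\le H$. So the prize, discounted to period 1, is worth at least $cH$ to the receiver for some constant $c>0$.

Fix $k$ and $\omega$. Put $\Delta=\sqrt{\bar H}\,(\mu(\omega)-z_k(\omega))$ and $\sigma^2=\mu(\omega)(1-\mu(\omega))\ge p_0/2$. The function $y\mapsto e^{-(y+\Delta)^2/2}$ is an average of indicators of intervals. The Berry–Esseen theorem thus gives, uniformly in $\Delta$,
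$$\mathbb E_\mu\exp\Big(-\frac{(X_\omega-\bar Hz_k(\omega))^2}{2\bar H}\Big)=\frac{e^{-\Delta^2/(2+2\sigma^2)}}{\sqrt{1+\sigma^2}}+O(H^{-1/2}).$$

Suppose the receiver replaces this one report by the grid point nearest to $\mu(\omega)$, for which $\Delta^2=O(1/H)$. His expected prize rises by at least $c'2^{-k}H\,[\min\{1,\Delta^2\}-O(H^{-1/2})]$, for a constant $c'>0$. He loses at most $j$ while reporting, and at most $\gamma^{kn_0}H\le e^{-C_2k}H$ from later uses of the report. Optimality of the original report gives
$$4^k\min\{1,\Delta^2\}=O\big(4^kH^{-1/2}+8^kj/H+8^ke^{-C_2k}\big).$$
Since $2\le2^k\le H^{1/8}$, the right side is as small as we wish when $C_2$ and $H_0$ are large. Finally, $\|\nu_k-\mu\|_1\le2\|z_k-\mu\|_1$. ∎

### C.4 Proof of Lemma 6

**Obedience.** Write $\ell_0=\ell_0(\mu)$. First let the phases run forever, without the waivers $\zeta_t$. A period of phase $k$ gives an obedient receiver expected surplus
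$$2^{-k}\ell_0+(1-2^{-k})[\ell_0-\ell(a_t,\omega_t)],$$
where $a_t$ is the action drawn by the rule.

Start from any period in phase $k$. The next $\bar H$ periods lie in phases $k$ and $k+1$, so the first terms have discounted sum at least $2^{-k}H\ell_0/4$. For each $i\ge k$, what remains of phase $i$ consists of the rest of an episode and further whole episodes. By Lemma 2(i), Lemma 7 and (2), its second terms have expected discounted sum at least $-O(c_02^{-i}H)$. For small $c_0$ and large $H$, the total surplus is therefore at least $2^{-k}H\ell_0/8\ge4$. Equivalently, the discounted loss is at most $H\ell_0-4$.

Now restore the waivers and stop at period $n$. A demand in period $t$ requires $\gamma^{n-t}<1/2$. Since $\zeta_t$ is nondecreasing, the obedient loss from period $t+1$ to period $n$ is at most $(1-\gamma^{n-t})(H\ell_0-4)$. Punishment gives loss $(1-\gamma^{n-t})H\ell_0$. Discounted to period $t$, the difference exceeds $2\gamma\ge1$, which bounds the gain from disobeying. After the stage the receiver can ignore signals. So he obeys.

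**Cost.** Apply Lemma 2(ii) to each episode, and use Corollary 1. The cost is at most $\sum_t\zeta_t\le2H$ plus $O(2^{-k})$ for each period of phase $k$.

Within a phase, $\Lambda_{n_0}$ is the largest of the products of the last $i$ factors $\gamma\nu_k(\omega_t)/\mu_D(\omega_t)$, for $0\le i\le n_0$. These products form a nonnegative supermartingale in $i$. So $\Pr_D(\Lambda_{n_0}\ge y)\le1/y$, and $\mathbb E_D\sqrt{\Lambda_{n_0}}\le2$.

By (4), phase $k<K$ lasts more than $n_0+i$ periods with probability at most $\mathbb E_D\min\{1,\gamma^i\Lambda_{n_0}\}\le2\gamma^{i/2}$. Its expected length is thus at most $n_0+4H$. Phase $K$ lasts at most $Kn_0$ periods, and $K2^{-K}\le1$. The total cost is $O(n_0)$. ∎

## D Omitted Proofs in Section 5

In both proofs, $\mathcal R$ is the algorithm's worst-case dynamic regret. For each prior we fix a designer-preferred best response that is pure and optimal after every history.

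### D.1 Proof of Theorem 2

Let $\xi=10^{-3}$, and let $d$ be an even constant chosen below. Take $\Omega=A=\{1,\dots,d\}$, $v=\mathbf 1\{a=\omega\}$ and $u=1-v$. Call a period with $v=1$ a *match*.

Let $\chi$ equal $1$ on half the states and $-1$ on the rest, and put $\mu_\phi(\omega)=e^{\phi\chi(\omega)}/(d\cosh\phi)$. Set $\mu_D=\mu_0$ and $p_0=1/(2d)$. Let $n=\min\{T,H\}$ be large and let $\theta=1/(4\sqrt n)$. We use the priors $\mu_\theta$ and $\mu_{2\theta}$. For both, the uninformed payoff $V_0$ lies in $[1/d,2/d]$.

We have $\mu_\phi^2=(1+\tanh^2\phi)\,\mu_0\mu_{2\phi}\le e^{\phi^2}\mu_0\mu_{2\phi}$. Also $\gamma^{t-1}e^{\phi^2t}\le3e^{-t/(2n)}$ for $0\le\phi\le2\theta$ and $t\le T$. Let $Y_t\ge0$ depend on the first $t$ states and on coins. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{t\le T}\gamma^{t-1}\mathbb E_\phi Y_t\Big)^2\le\Big(\sum_{t\le T}3e^{-t/(2n)}\mathbb E_0Y_t\Big)\Big(\sum_{t\le T}\gamma^{t-1}\mathbb E_{2\phi}Y_t\Big).\tag{7}$$
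Note also that $n/2\le\sum_{t\le T}\gamma^{t-1}\le n$.

**Step 1: the benchmark for $\mu_\theta$ needs few matches.** Let $M_m=m-\mathcal U_m^{**}(\mu_\theta)$. We show that
$$M_m\le\xi(m+13n)/d\qquad\text{for all }m.\tag{8}$$
Let $b=\lceil\xi n\rceil$. By the central limit theorem, the likelihood ratio of $\mu_\theta$ to $\mu_0$ on $b$ states exceeds $12/\xi$ with $\mu_\theta$-probability at least some $\pi>0$. This $\pi$ does not depend on $d$ or on large $n$. Fix $d\ge12/\pi$. Using a coin, define an event *lucky* on $b$ states that has probability $12/d$ under $\mu_\theta$ and at most $\xi/d$ under $\mu_0$.

Split the $m$ periods into segments of length $b$, of which only the first may be shorter. Always reveal the state. In the last segment, demand a match in each of the final 8 periods, and independently with probability $12/d$ in its other periods. In any other segment, demand matches throughout if the previous segment is complete and lucky. In all remaining periods demand a mismatch.

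This plan is feasible if the surplus is at least $2$ whenever at least 8 periods remain. In the last segment, the surplus is at least $8\gamma^b(1-2/d)\ge2$. From an earlier period, at most $2b$ periods pass before a complete segment from which on the expected surplus per period is at least $10/d$. So the surplus is at least $-4b/d+10\gamma^{3b}b/d\ge b/d\ge2$. Under $\mu_0$ the plan has at most $\xi m/d+12b/d+8$ expected matches, which proves (8).

**Step 2: prior $\mu_{2\theta}$ earns a rent.** Suppose $\mathcal R\le\xi n/d$, since otherwise we are done. Against $\mu_\theta$, the algorithm concedes at most $M_T+\mathcal R\le M_m+M_{T-m}+\mathcal R$ expected matches. At least $M_{T-m}$ of them come after period $m$, because subtrees are feasible. So $\sum_{t\le m}\mathbb E_0v_t\le\xi(m+14n)/d$ for every $m\le T$. Summation by parts gives $\sum_t3e^{-t/(2n)}\mathbb E_0v_t\le48\xi n/d$.

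The receiver with prior $\mu_\theta$ earns at least $n/(2d)$. By (7), the receiver with prior $\mu_{2\theta}$ earns at least $n/(192\xi d)\ge5n/d$ by copying him. So the latter's own best response generates a feasible plan with initial surplus at least $3n/d$. Call it the *old* plan.

**Step 3: the rent is costly.** We build a better plan for $\mu_{2\theta}$. It tracks the old plan by drawing and showing its signals. It starts in an *initial mode*, in which it also reveals the state and demands a mismatch. At the start of a period it may exit this mode. It then reveals the state and demands matches for 8 periods, after which it follows the old plan from the node reached.

The surplus $W_h^+$ upon exit at node $h$ is at least $8\gamma^8(1-2/d)\ge2$. Force exit in period $T-7$, where $W_h^+\le8$. Earlier, stay in the initial mode with the probability $k_h\in[0,1]$ that solves
$$(1-k_h)W_h^++k_h(2\gamma-V_0)=2.$$
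By backward induction, the surplus in the initial mode always lies in $[2,8]$. So the new plan is feasible.

Let $Y_t$ indicate that period $t$ is played in the initial mode and that the old plan would match in it. The initial surplus has fallen from at least $3n/d$ to at most $8$. Hence $\sum_t\gamma^{t-1}\mathbb E_{2\theta}Y_t\ge2n/d$. By (7) with $\phi=2\theta$, we get $\sum_t\mathbb E_0Y_t\ge4n/(3d^2)$. The new plan therefore pays the designer at least $4n/(3d^2)-8$ more than the old one. Thus $\mathcal R\ge n/d^2$. ∎

**The gap in Remark 1.** In a history-independent plan that is feasible for $\mu_\theta$, we have $\sum_t(\mathbb E_\theta v_t-V_0)=\sum_t(W_t-\gamma W_{t+1})\ge0$. Also $\mathbb E_0v_t\ge\mathbb E_\theta v_t/2$, because $\mu_\theta\le2\mu_0$. Such a plan concedes at least $T/(2d)$ matches, whereas (8) gives $M_T\le14\xi T/d$.

### D.2 Proof of Theorem 3

In this proof constants may depend on $\gamma$. Let $B=1/(20H)$, $\kappa=B/(20H^2)$ and $\alpha=\kappa(1-B)/(1-\kappa)\in[0.95\kappa,\kappa]$. The states are $0$ and $1$, and we identify a belief with the probability of state 1. Take $\mu_D=\kappa$, $p_0=\kappa/2$, $v=1-\ell$, and

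| action | $\ell(\cdot,0)$ | $\ell(\cdot,1)$ | $u$ in both states |
|---|---|---|---|
| lo | $0$ | $1$ | $1/2$ |
| mid | $\alpha$ | $B$ | $0$ |
| hi | $B$ | $0$ | $1$ |

Then $\ell(\mathrm{mid},\beta)-\ell(\mathrm{lo},\beta)=(\alpha/\kappa)(\kappa-\beta)$. The function $g(\beta)=\ell(\mathrm{hi},\beta)-\ell(\mathrm{mid},\beta)$ is affine and decreasing, with $g(1/2)<0$ and $g(1/3)>H\kappa$. Assumptions 1–4 hold.

The *types* are the priors $p=\kappa-iT^{-3/4}$, for $1\le i\le J=\lfloor T^{1/4}\rfloor$. They lie within $r=T^{-1/2}$ of $\kappa$, and $\ell_0(p)=p$. For each type, let $z\in(1,2)$ solve $g(1/(1+z))=\gamma Hp(1-Bz)$, and put
$$x^*=\frac{zp}{1-p},\qquad w^*=Hp(1-Bz).$$
The solution $z$ is unique and increasing in $p$. So the values of $x^*$ for distinct types are at least $T^{-3/4}$ apart. Also $Hp-w^*\le\kappa/10$ and $w^*\ge0.45H\kappa$.

Consider demanding hi in state 1, and with probability $x$ in state 0, and otherwise demanding lo. Repeated forever with $x=x^*$, this gives surplus $w^*$ and makes (1) tight for the deviation from hi to mid. For any $x<x^*$, it is feasible over every finite horizon once the last $k$ periods are replaced by full revelation, where $k$ does not depend on the horizon. By Corollary 1,
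$$\mathcal U_T^{**}(p)\ge\tfrac T2\big[1+\kappa+(1-\kappa)x^*\big]-O(1).\tag{9}$$

For type $p$ and any history, define:

- $w_t\in[0,Hp]$, his optimal surplus at the start of period $t$, with $w_{T+1}=0$;
- $\beta_t$ and $a_t$, his posterior and action, and $\ell_t=\ell(a_t,\beta_t)$;
- $x_t$ and $y_t$, the probabilities that $a_t=\mathrm{hi}$ in states 0 and 1, given the past;
- $\sigma_t=\gamma w_{t+1}-g(\beta_t)\ge0$, when $a_t=\mathrm{hi}$.

In particular, hi is played only when $\beta_t>1/3$. Put
$$d_t=|w_t-w^*|+|w_{t+1}-w^*|+\begin{cases}\beta_t&a_t=\mathrm{lo},\\1&a_t=\mathrm{mid},\\\sigma_t&a_t=\mathrm{hi}.\end{cases}$$
Write $\mathbb E$ for the true expectation, and $\mathbb E^p_t$ for the type's expectation over period $t$ given the past. The two one-period laws agree up to a factor $1+O(r)$.

**Step 1: $\sum_t\mathbb Ed_t=O(\mathcal R+1)$.** By (9),
$$\sum_t\mathbb E\big[(1-\kappa)(x^*-x_t)+\mathbf 1\{a_t=\mathrm{mid}\}\big]\le2\mathcal R+O(1).\tag{10}$$
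Let $B'=B-\alpha-\gamma w^*$. Then $B\ge B'\ge B-H\kappa>\gamma B$. A signal's probability under $p$ times $g(\beta)-\gamma w^*$ is linear in its likelihood vector, and it vanishes at $(x^*,1)$. Summing over the signals followed by hi gives
$$(1-p)B'(x_t-x^*y_t)=\mathbb E_t^p\big[(\gamma(w_{t+1}-w^*)-\sigma_t)\mathbf 1\{a_t=\mathrm{hi}\}\big].\tag{11}$$
The recursion for the surplus gives
$$w_t-w^*=(1-p)B(x^*-x_t)-\mathbb E_t^p[\ell_t\mathbf 1\{a_t\ne\mathrm{hi}\}]+\gamma\mathbb E_t^p[w_{t+1}-w^*].\tag{12}$$

Let $e_t=(w_t-w^*)^+$. Then
$$e_t\le(1-p)B(x^*-x_t)+\gamma(B/B')\,\mathbb E_t^pe_{t+1},$$
because the right side is nonnegative by (11) and at least $w_t-w^*$ by (12). Since $\gamma B/B'<1$, summing shows that $\sum_t\mathbb Ee_t\le C\sum_t\mathbb E(x^*-x_t)$ for large $T$. With (10), both of these sums and $\sum_t\Pr(a_t=\mathrm{mid})$ are $O(\mathcal R+1)$.

Next, (11) implies
$$(1-p)B'x^*(1-y_t)+\mathbb E_t^p\big[(\sigma_t+\gamma|w_{t+1}-w^*|)\mathbf 1\{a_t=\mathrm{hi}\}\big]\le(1-p)B'(x^*-x_t)+2\gamma\mathbb E_t^pe_{t+1}.$$
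So each term on the left has expected sum $O(\mathcal R+1)$. By (11), so does $|x^*-x_t|$. We have $\mathbb E_t^p[\beta_t\mathbf 1\{a_t\ne\mathrm{hi}\}]=p(1-y_t)$ and $\ell(\mathrm{lo},\beta)=\beta$, so the middle term of (12) obeys the same bound. Taking absolute values in (12) and summing gives $\sum_t\mathbb E|w_t-w^*|=O(\mathcal R+1)$. This proves Step 1.

From now on, $p$ is uniform over the types and $\mathbb E$ also averages over $p$. We may assume $\mathcal R\le\ln T$. Fix a period $n\le T$ with $\mathbb Ed_n=O(\ln T/T)$.

**Step 2: low surplus is expensive.** Playing the better of lo and mid now, and lo afterwards, shows that $w_t\ge(\alpha/\kappa)\mathbb E_t^p(\beta_t-\kappa)^+$. Whenever hi is played, it has smaller loss than lo. Therefore
$$\gamma\mathbb E_t^pw_{t+1}=w_t+\mathbb E_t^p[\ell_t-\ell(\mathrm{lo},\beta_t)]\le w_t+(\alpha/\kappa)\mathbb E_t^p(\kappa-\beta_t)^+\le2w_t+r.$$

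Let $\underline w=H\kappa/4$ and $\Phi(w)=\max\{0,\ln(\underline w/(w+r))\}$. By Jensen's inequality, $\Phi(w_t)$ falls by at most a constant per period in conditional expectation. It vanishes when $w_t>\underline w$, and $\Pr(w_t\le\underline w)=O(\mathbb Ed_t)$. In particular, $\mathbb E\Phi(w_n)=O(\ln^2T/T)$. Telescoping gives
$$\sum_{t<n}\mathbb E\big[\Phi(w_{t+1})\mathbf 1\{w_t>\underline w\}\big]\le\mathbb E\Phi(w_n)+O\Big(\sum_t\mathbb Ed_t\Big).$$
So the *charges* $c_t=d_t+\Phi(w_{t+1})\mathbf 1\{w_t>\underline w\}$ satisfy $\sum_{t<n}\mathbb Ec_t=O(\mathcal R+1)$.

**Step 3: a Kraft inequality.** Fix a history and the current signal. Let $c(a)$ be the least charge among the types that choose $a$ there, or $\infty$ if none does. We claim that, for a constant $M$,
$$\sum_ae^{-Mc(a)}\le1+O(r^2).\tag{13}$$
Let $\delta=\min_ac(a)$, attained by type $p$, and let $\delta_0$ be a small constant. If $\delta\ge\delta_0$, then (13) holds with $M=\max\{2,\ln3/\delta_0\}$.

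Suppose $\delta<\delta_0$. By Lemma 7, all types' posteriors and optimal surpluses at any given history differ by $O(r)$. Type $p$ does not choose mid, since $\delta<1$.

*Type $p$ chooses lo.* Then $\beta_t\le\delta$ and $w_{t+1}\ge w^*-\delta$. Any other action raises his current loss by at least $0.95\kappa-2\delta$. It raises his continuation surplus by at most $Hp-w^*+\delta\le\kappa/10+\delta$. So lo is best by a constant margin, every type chooses it, and (13) holds.

*Type $p$ chooses hi.* Then $\beta_t>1/3$, so lo raises the current loss by at least $1/4$, while surpluses are at most $1/400$. So no type chooses lo. Since hi is optimal for $p$, his surplus after mid is at most $\sigma_t/\gamma\le\delta/\gamma$. A type that chooses mid thus has $w_{t+1}=O(\delta+r)$ and $w_t\ge w^*-\delta-O(r)>\underline w$. Hence $e^{-c(\mathrm{mid})}=O(\delta+r)$, and
$$\sum_ae^{-Mc(a)}\le e^{-2\delta}+O(\delta^2+r^2)\le1+O(r^2)$$
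when $\delta_0$ is small. This proves (13).

**Step 4: information.** Let $Z$ be the public history up to and including the signal of period $n$. Given the past, signals are independent of the type. So the mutual information $I(p;Z)$ is at most the sum of the conditional entropies of $a_1,\dots,a_{n-1}$. Bound each entropy by the cross-entropy against the distribution proportional to $e^{-Mc(a)}$. By (13),
$$I(p;Z)\le M\sum_{t<n}\mathbb Ec_t+O(Tr^2)=O(\mathcal R+1).$$

On the other hand, $p(1-y_n)\le\mathbb E_n^pd_n$, so $\Pr(a_n=\mathrm{hi})\ge\kappa-o(1)$. By Markov's inequality, $d_n\le T^{-7/8}$ with probability $1-o(1)$. When both events occur, $|g(\beta_n)-\gamma w^*|\le T^{-7/8}$. The ratio of the signal's likelihoods in states 0 and 1 is then within $O(T^{-7/8})$ of $x^*$, and so it identifies the type. Fano's inequality gives
$$I(p;Z)\ge(\kappa-o(1))\ln J-\ln2.$$
Since $J=\lfloor T^{1/4}\rfloor$, we conclude that $\mathcal R=\Omega(\log T)$. ∎
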